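# A Short Proof of Identification in Triple Difference Designs with Heterogeneous Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triple difference designs are often used to ask whether a treatment affects one subgroup more than another. Caron (2025) defines a causal version of this comparison and shows that inverse probability weighting, regression adjustment, and a doubly-robust formula all identify it. In this paper, I give a shorter proof of that theorem. A single conditional expectation yields all three formulas and double robustness. I then obtain the limiting distribution of the doubly-robust estimator from one linearization. The argument also removes a step of the original proof that does not follow from its assumptions. Examples show which reading of those assumptions is needed, and that the limit theorem requires two conditions omitted from its original statement.

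## 1 Introduction

Triple difference designs compare outcomes over time, between treated and untreated cohorts, and between two subgroups (Gruber 1994; Olden and Møen 2022). When both subgroups respond to the treatment, their average effects may differ because of subgroup status itself or because of who belongs to each subgroup. Caron (2025) isolates the first source with the controlled difference in average treatment effects on the treated (CDATT). Her main theorem, Proposition 3, identifies this parameter in staggered designs by inverse probability weighting (IPW), by regression adjustment (RA), and by a doubly-robust (DR) formula. I use the numbering of the September 2026 version of her paper.

First, I give a short proof of this theorem. The original argument works through the IPW formula one cell of the design at a time, repeats the exercise for RA, and then reduces DR to each of them in turn. I instead compute the conditional mean of one random variable, built from arbitrary weights and arbitrary outcome functions. Its bias is a sum of products, each of a weighting error and a regression error. Since zero is an admissible weight and an admissible outcome function, RA and IPW need no proofs of their own.

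Next, I derive the joint limiting distribution of the DR estimators, which is her Proposition 4. The original proof expands ten terms, in the normalizing constants and in the first-step parameters. Centering each ratio at its limit removes the need to expand the normalizing constants, and one linearization then suffices.

Finally, I use examples to clarify the hypotheses. The identification theorem is proved under the assumptions that its original proof invokes. The limit theorem does not hold exactly as printed. I add two standard conditions and show that neither can be dropped.

**Contributions.** The contribution of this paper is a simpler argument, and its ingredients are known. The closest result to Caron's is by Leventer (2025), who identifies the same functional of the data with two periods. He cites difference-in-differences results for one half of it and proves a reweighting lemma for the other half. For designs in which only one cell is treated, Akbari, Kiyavash, and Ghassami (2025) give the RA formula, the IPW formula, the DR formula, and double robustness as four separate results. Ortiz-Villavicencio and Sant'Anna (2025) treat the staggered version of that design, and they observe that the correctly specified model may vary between comparison cells. Zhang, Qin, and Xu (2026) identify a related moderation parameter that averages over all treated units. Here the three formulas and double robustness are substitutions into one identity, and no difference-in-differences theorem or separate reweighting lemma is used.

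The first step of my proof writes a conditional triple difference as a difference of conditional effects. Two-period versions are Lemma 1 of Leventer (2025) and, without covariates, Proposition 3.1 of Zhang, Qin, and Xu (2026). Augmented weighting is due to Robins, Rotnitzky, and Zhao (1994), and it is familiar in that literature that IPW and RA are degenerate cases of it. The product form of the bias is the mixed bias property studied by Rotnitzky, Smucler, and Robins (2021). Akbari, Kiyavash, and Ghassami (2025) use it to analyze cross-fitted triple difference estimators. The linearization is the usual one for two-step estimators (Newey and McFadden 1994). All of these steps are proved below.

## 2 Notation and framework

The framework is that of Caron (2025), which builds on Callaway and Sant'Anna (2021). Units are drawn independently from one population and observed in periods $u=0,\dots,\mathcal T$. A unit has covariates $X$, a subgroup $S$, and a first treatment period $G$, with $G=\infty$ if it is never treated. Its potential outcome under cohort $h$ and subgroup $b$ is $Y_u(h,b)$, which has a finite mean. Write $Y_u(h)=Y_u(h,S)$. The observed outcome is $Y_u=Y_u(G)$.

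**Assumption 1** (Irreversible treatment). A unit is treated in period $u$ if and only if $G\le u$.

Fix two subgroups $s\ne s'$ and periods $1\le g\le t\le\mathcal T$, and let $\Delta Y=Y_t-Y_{g-1}$. Let $C=1[G>t]$ for the not-yet-treated comparison, or $C=1[G=\infty]$ for the never-treated comparison. Everything below applies to either choice. The design has four cells:

| $j$ | Indicator $D_j$ | Sign $\sigma_j$ |
|---|---|---|
| 1 | $1[G=g,\ S=s]$ | $+1$ |
| 2 | $1[G=g,\ S=s']$ | $-1$ |
| 3 | $1[C=1,\ S=s]$ | $-1$ |
| 4 | $1[C=1,\ S=s']$ | $+1$ |

Let $p=\mathbb E[D_1]$ and $\pi_j=\mathbb E[D_j\mid X]$. For integrable $V$, let $\mathbb E_j[V]=\mathbb E[V\mid D_j=1,X]$, taken to be zero where $\pi_j=0$. By definition,

$$
\mathbb E[D_jV\mid X]=\pi_j\,\mathbb E_j[V]. \tag{1}
$$

The outcome functions are $\mu_j=\mathbb E_j[\Delta Y]$. Relations between random variables hold almost surely. Throughout, $p>0$, and $\pi_2,\pi_3,\pi_4$ are positive wherever $\pi_1$ is. Otherwise the conditional means compared below would not be defined.

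## 3 Difference in average treatment effects on the treated

Let $\delta_b=Y_t(g,b)-Y_t(\infty,b)$ be the effect a unit would experience as a member of subgroup $b$. The difference in average treatment effects on the treated is

$$
DATT=\mathbb E[\delta_s\mid D_1=1]-\mathbb E[\delta_{s'}\mid D_2=1].
$$

Two assumptions connect comparisons of this kind to observed outcomes.

**Assumption 2** (No treatment anticipation). For $b\in\{s,s'\}$, every cohort $h$, and every $u<h$,

$$
\mathbb E[Y_u(h)-Y_u(\infty)\mid G=h,\ S=b,\ X]=0.
$$

Caron displays this condition without $S$, and her theorem asks that it hold for both subgroups. Assumption 2 writes out that requirement. Imposing it only on the pooled cohort would make the theorem false (Example 1).

**Assumption 3** (Parallel gaps). Wherever $\pi_1>0$,

$$
\sum_{j=1}^4\sigma_j\,\mathbb E_j[Y_t(\infty)-Y_{g-1}(\infty)]=0.
$$

This is her Assumption 3 or 4, according to the choice of $C$, in the form in which it is displayed and used in her proof. Her theorem also mentions applying it to the $s'$ potential outcomes. A version with $Y_u(\infty,s')$ in all four cells is not needed here, and it cannot replace Assumption 3 (Example 2).

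## 4 Controlled DATT

### 4.1 Interpretation of the controlled DATT

The two terms of the $DATT$ refer to different people. The controlled parameter holds the people fixed and changes only their subgroup:

$$
CDATT=CDATT_{s-s'}(g,t)=\mathbb E[\delta_s-\delta_{s'}\mid D_1=1].
$$

### 4.2 Identification of CDATT

The remaining conditions come from Caron's Assumptions 7 and 8.

**Assumption 4** (Observable subgroup selection). Wherever $\pi_1>0$, $\ \mathbb E_1[\delta_{s'}]=\mathbb E_2[\delta_{s'}]$.

**Assumption 5** (Overlap). For some $\varepsilon>0$, each of $p,\pi_2,\pi_3,\pi_4$ exceeds $\varepsilon$.

Define the weights

$$
w_1=\frac{D_1}{p},\qquad w_j=\frac{D_j\,\pi_1/\pi_j}{\mathbb E[D_j\,\pi_1/\pi_j]}\quad(j=2,3,4).
$$

In this notation, her three formulas are

$$
\begin{aligned}
CDATT^{IPW}&=\mathbb E[(w_1-w_2-w_3+w_4)\,\Delta Y],\\
CDATT^{RA}&=\mathbb E[w_1(\Delta Y-\mu_2-\mu_3+\mu_4)],\\
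CDATT^{DR}&=CDATT^{RA}+\sum_{j=2}^4\sigma_j\,\mathbb E[w_j(\Delta Y-\mu_j)].
\end{aligned}
$$

To state double robustness, let $CDATT^{DR}(\rho,m)$ be the last formula with functions $\rho_j(X)\ge0$ and $m_j(X)$ in place of $\pi_1/\pi_j$ and $\mu_j$ throughout. Call cell $j$ *correctly specified* if either $\rho_j=\pi_1/\pi_j$ on $\{\pi_j>0\}$ or $m_j=\mu_j$ on $\{\pi_j>0\}$.

**Proposition 1** (Identification of the CDATT; Caron's Proposition 3).

*(a) Under Assumptions 1–5, for either comparison group,*

$$
CDATT=CDATT^{IPW}=CDATT^{RA}=CDATT^{DR}.
$$

*(b) Under Assumptions 1–4, if cells 2, 3, and 4 are correctly specified, then $CDATT^{DR}(\rho,m)=CDATT$, provided that the expectations defining it are finite and its denominators are positive.*

Both parts are cases of one identity. For arbitrary real functions $r_j(X)$ and $m_j(X)$, $j=2,3,4$, define

$$
\psi(r,m)=D_1\Delta Y+\sum_{j=2}^4\sigma_j\big\{D_1m_j+D_jr_j(\Delta Y-m_j)\big\}.
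$$

**Lemma 1.** *Under Assumptions 1–4, if $\psi(r,m)$ is integrable, then*

$$
\mathbb E[\psi(r,m)]=p\cdot CDATT+\mathbb E\Big[\sum_{j=2}^4\sigma_j(\pi_jr_j-\pi_1)(\mu_j-m_j)\Big]. \tag{2}
$$

IPW sets the first factor of each product to zero, RA sets the second to zero, and DR does both. See Appendix A.1 (Proofs A.1 and A.2).

**Remark.** Caron's Proofs A.5 and A.6 use subgroup selection to transfer the conditional mean of $Y_t(g,s')-Y_{g-1}(\infty,s')$ from cell 2 to cell 1, and again to transfer an untreated trend. The assumption restricts only the difference of these two quantities, so both transfers can fail (Example 3). The two errors cancel. In the proof given here the trends are removed first, and Assumption 4 is used once, as stated.

## 5 Properties, estimation, and inference

Let $e_j(X;\gamma)$, $j=1,\dots,4$, and $m_j(X;\gamma)$, $j=2,3,4$, be working models for $\pi_j$ and $\mu_j$. The vector $\gamma$ collects their parameters over all pairs $(g,t)$, and $\widehat\gamma$ estimates a pseudo-true value $\gamma^*$. Define the following functions of the data and $\gamma$:

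$$
\begin{aligned}
a_1&=D_1, & R_1&=\Delta Y-m_2-m_3+m_4,\\
a_j&=D_j\,e_1/e_j, & R_j&=\Delta Y-m_j\qquad(j=2,3,4).
\end{aligned}
$$

With $\mathbb E_n$ denoting the sample mean, Caron's estimator is a signed sum of four weighted averages:

$$
\widehat{CDATT}=\sum_{j=1}^4\sigma_j\,\frac{\mathbb E_n[a_j(\widehat\gamma)R_j(\widehat\gamma)]}{\mathbb E_n[a_j(\widehat\gamma)]}. \tag{3}
$$

To center these averages, let

$$
\alpha_j=\mathbb E[a_j(\gamma^*)],\qquad 
\tau_j=\frac{\mathbb E[a_j(\gamma^*)R_j(\gamma^*)]}{\alpha_j},\qquad 
f_j(\gamma)=a_j(\gamma)\{R_j(\gamma)-\tau_j\}.
$$

**Assumption 6** (Regularity and specification).

(a) The working models are almost surely continuously differentiable on a ball $N$ centered at $\gamma^*$, and each $e_j$ is positive there. For some function $l$ of one observation, with $\mathbb E[l]=0$ and $\mathbb E\|l\|^2<\infty$,

$$
\sqrt n(\widehat\gamma-\gamma^*)=\sqrt n\,\mathbb E_n[l]+o_p(1).
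$$

(b) The expectations defining $\alpha_j$ and $\tau_j$ are finite, and $\mathbb E[f_j(\gamma^*)^2]<\infty$.

(c) At $\gamma^*$, with $\rho_j=e_1/e_j$, cells 2, 3, and 4 are correctly specified.

(d) On $N$, the gradients of $a_j$ and $a_jR_j$ are bounded in norm by an integrable random variable.

Part (a) asks no more of each working model than Caron's Assumption 9. Part (b) says that the limiting variance below exists. Indeed, the cells are disjoint and $l$ is square integrable, so (4) is square integrable exactly when each $f_j(\gamma^*)$ is.

Parts (c) and (d) are absent from her statement. Her proof needs (c) to center the estimator at the $CDATT$, and it needs a condition such as (d) to control its Taylor remainders. Sant'Anna and Zhao (2020), whose method she follows, impose conditions of both kinds. Deleting either one makes the result false (Examples 4 and 5).

**Proposition 2** (Asymptotic distribution; Caron's Proposition 4). *Fix either comparison group, and suppose that Assumptions 1–4 and 6 hold for each pair $(g,t)$ with $t\ge g$. For each pair, let*

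$$
\eta=\sum_{j=1}^4\frac{\sigma_j}{\alpha_j}\Big\{f_j(\gamma^*)+\mathbb E[\nabla f_j(\gamma^*)]'\,l\Big\}. \tag{4}
$$

*Then, stacking over the pairs,*

$$
\sqrt n\big(\widehat{CDATT}_{t\ge g}-CDATT_{t\ge g}\big)\ \xrightarrow{d}\ \mathcal N\big(0,\ \mathbb E[\eta_{t\ge g}\,\eta_{t\ge g}']\big).
$$

See Appendix A.2 (Proof A.3).

**Remark.** Expression (4) is Caron's influence function. To see this, evaluate everything at $\gamma^*$ and put $w_j^*=a_j/\alpha_j$. The product rule gives

$$
\eta=\sum_{j=1}^4\sigma_jw_j^*(R_j-\tau_j)
+\sum_{j=2}^4\sigma_j\,\mathbb E\Big[\frac{\nabla a_j}{\alpha_j}(R_j-\tau_j)\Big]'l
+\sum_{j=2}^4\sigma_j\,\mathbb E\big[(w_1^*-w_j^*)\nabla m_j\big]'l.
$$

These are her four leading terms, three propensity score corrections, and three outcome model corrections.

## 6 Examples

This section supports the statements made above about the hypotheses. The proofs do not depend on it. In every example, $g=t=\mathcal T=2$, $G\in\{2,\infty\}$, and each cell has probability $1/4$. Potential outcomes that are not specified equal zero.

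### 6.1 Identification

In these examples $X$ is constant.

**Example 1.** Let $Y_1(2,s)=1$ and $Y_1(2,s')=-1$. Anticipation averages to zero in the pooled cohort, and Assumptions 1 and 3–5 hold. The $CDATT$ is $0$, but all three formulas equal $-2$.

**Example 2.** Let $Y_2(\infty,s)=1[G=2]$. Parallel gaps holds for the outcomes $Y_u(\infty,s')$, which vanish, and Assumptions 1, 2, 4, and 5 hold. Every observed outcome is zero, but the $CDATT$ is $-1$.

**Example 3.** Let $Y_2(h,s')=1[S=s]$ for both values of $h$. Assumptions 1–5 hold, as does parallel gaps for $Y_u(\infty,s')$. However, $Y_2(2,s')-Y_1(\infty,s')$ and $Y_2(\infty,s')-Y_1(\infty,s')$ both equal $1$ in cell 1 and $0$ in cell 2.

### 6.2 Estimation

In these examples Assumptions 1–5 and 6(a)–(b) hold, and the $CDATT$ is zero. Unless stated otherwise, the working models are constants, fitted by cell frequencies and cell means.

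**Example 4.** Let $X$ be binary, with mean $3/4$ in cell 1 and $1/2$ in the other cells. Let $Y_2(h,b)=X$ for all $h$ and $b$. Only Assumption 6(c) fails, and the estimator converges to $1/4$.

**Example 5.** Let $Y_2(h,b)=\xi$ for all $h$ and $b$, with $\xi$ standard normal. Let $X$ have the stable law with characteristic function $\exp(-|z|^{1/2})$, and let $\xi$, $X$, and the cell be independent. Take $m_2(X;\beta)=\beta+\beta^2X$, with $\widehat\beta$ the sample mean of $\Delta Y$ in cell 2. Then $\beta^*=0$, every model is smooth and correct, and $\eta$ has finite variance. Only Assumption 6(d) fails.

With bars denoting cell means, the estimator equals

$$
\sum_{j=1}^4\sigma_j\bar\xi_j-n\widehat\beta^{\,2}\cdot\frac{\bar X_1-\bar X_2}{n}.
$$

The sum tends to zero. Given the cell assignments, the two factors of the last term are independent. The first tends in law to $4\chi_1^2$. For cell sizes $n_j$, the second has characteristic function

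$$
\exp\big\{-\big(\sqrt{n_1/n}+\sqrt{n_2/n}\big)|z|^{1/2}\big\}\ \to\ \exp(-|z|^{1/2}).
$$

The estimator therefore has a nondegenerate limit and is not consistent.

## 7 Conclusion

Identification of the CDATT rests on two facts. Given the covariates, the triple difference equals the controlled difference in effects. An augmented weighted average then recovers its mean, up to products of weighting and regression errors. The three identification formulas and double robustness follow by substitution, and one linearization gives the limiting distribution.

## A Proofs of results for panel data

### A.1 Identification

**Proof A.1** (Lemma 1). Let $Z_u=Y_u-Y_u(\infty)$, so that

$$
\Delta Y=\{Y_t(\infty)-Y_{g-1}(\infty)\}+Z_t-Z_{g-1}.
$$

Assumption 2 says that $\mathbb E[1[G=h,S=b]\,Z_u\mid X]=0$ for $h>u$. Every cell consists of cohorts $h>g-1$, and cells 3 and 4 consist of cohorts $h>t$. Summing over these cohorts gives $\mathbb E_j[Z_{g-1}]=0$ for all $j$, and $\mathbb E_3[Z_t]=\mathbb E_4[Z_t]=0$. Also, $Z_t=\delta_s$ in cell 1 and $Z_t=\delta_{s'}$ in cell 2. Hence, wherever $\pi_1>0$, Assumptions 3 and 4 give in turn

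$$
\sum_{j=1}^4\sigma_j\mu_j=\mathbb E_1[\delta_s]-\mathbb E_2[\delta_{s'}]=\mathbb E_1[\delta_s-\delta_{s'}]. \tag{5}
$$

Now condition $\psi$ on $X$. By (1),

$$
\begin{aligned}
\mathbb E[\psi(r,m)\mid X]
&=\pi_1\mu_1+\sum_{j=2}^4\sigma_j\{\pi_1m_j+\pi_jr_j(\mu_j-m_j)\}\\
&=\pi_1\sum_{j=1}^4\sigma_j\mu_j+\sum_{j=2}^4\sigma_j(\pi_jr_j-\pi_1)(\mu_j-m_j).
\end{aligned}
$$

(For unbounded $r$ or $m$, compute on the $X$-measurable event where all $|r_j|,|m_j|\le K$, and let $K\to\infty$.) By (5) and (1), the first term in the last line is $\mathbb E[D_1(\delta_s-\delta_{s'})\mid X]$, whose mean is $p\cdot CDATT$. Taking expectations gives (2). ∎

**Proof A.2** (Proposition 1). Let $r_j^\circ=\pi_1/\pi_j$, with $0/0=0$. Then $\pi_jr_j^\circ=\pi_1$, so $\mathbb E[D_jr_j^\circ]=p$ and $w_j=D_jr_j^\circ/p$.

(a) The IPW, RA, and DR formulas are $\mathbb E[\psi(r,m)]/p$ at

$$
(r,m)=(r^\circ,0),\qquad(0,\mu),\qquad(r^\circ,\mu),
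$$

respectively. In each case $\psi$ is integrable, because Assumption 5 gives $r_j^\circ\le1/\varepsilon$ and $|\mu_j|\le\mathbb E[\,|\Delta Y|\mid X]/\varepsilon$ for $j\ge2$. In each case every product in (2) is zero.

(b) The formula is $\mathbb E[\psi(r,m)]/p$ at $r_j=p\rho_j/\mathbb E[D_j\rho_j]$. On $\{\pi_j>0\}$, correct specification gives $r_j=r_j^\circ$ or $m_j=\mu_j$. On $\{\pi_j=0\}$, we have $\pi_jr_j=\pi_1=0$. Again every product in (2) is zero. ∎

### A.2 Asymptotic properties

**Proof A.3** (Proposition 2). Each $\alpha_j$ is positive, since each cell has positive probability and $e_1/e_j>0$. Proposition 1(b) and Assumption 6(b)–(c) give $\sum_j\sigma_j\tau_j=CDATT$. Subtracting this from (3) gives, whenever no cell of the sample is empty,

$$
\widehat{CDATT}-CDATT=\sum_{j=1}^4\sigma_j\,\frac{\mathbb E_n[f_j(\widehat\gamma)]}{\mathbb E_n[a_j(\widehat\gamma)]}. \tag{6}
$$

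The probability of an empty cell tends to zero.

For $k=a_j$ or $k=f_j$, I claim that

$$
\mathbb E_n[k(\widehat\gamma)]=\mathbb E_n[k(\gamma^*)]+\mathbb E[\nabla k(\gamma^*)]'(\widehat\gamma-\gamma^*)+o_p(n^{-1/2}). \tag{7}
$$

For small $\kappa>0$, let $\omega_\kappa=\sup_{\|\gamma-\gamma^*\|\le\kappa}\|\nabla k(\gamma)-\nabla k(\gamma^*)\|$. With probability tending to one, $\|\widehat\gamma-\gamma^*\|\le\kappa$. On that event, the mean value theorem bounds the remainder in (7) by

$$
\|\widehat\gamma-\gamma^*\|\,\Big\{\mathbb E_n[\omega_\kappa]+\big\|(\mathbb E_n-\mathbb E)[\nabla k(\gamma^*)]\big\|\Big\}.
$$

The first factor is $O_p(n^{-1/2})$. The second tends to $\mathbb E[\omega_\kappa]$ by the law of large numbers. By continuity, Assumption 6(d), and dominated convergence, $\mathbb E[\omega_\kappa]\to0$ as $\kappa\to0$. This proves (7).

By (7), the $j$th denominator in (6) tends in probability to $\alpha_j$. By (7) and Assumption 6(a), $\sqrt n$ times the $j$th numerator equals

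$$
\sqrt n\,\mathbb E_n\big[f_j(\gamma^*)+\mathbb E[\nabla f_j(\gamma^*)]'\,l\big]+o_p(1).
$$

The summand has mean zero and finite variance, so this is $O_p(1)$. Therefore

$$
\sqrt n(\widehat{CDATT}-CDATT)=\sqrt n\,\mathbb E_n[\eta]+o_p(1).
$$

There are finitely many pairs $(g,t)$, and the multivariate central limit theorem completes the proof. ∎

## B Results for repeated cross-section data

Suppose that each unit is observed in a single period $T$, with outcome $Y$. Given $T=u$, let $(Y,G,S,X)$ be distributed as $(Y_u,G,S,X)$. Suppose also that $\lambda_u=P(T=u)>0$ for $u\in\{g-1,t\}$. Then

$$
\mu_{j,u}=\mathbb E[Y\mid D_j=1,\ T=u,\ X]=\mathbb E_j[Y_u].
$$

Because $T$ is independent of $(G,S,X)$, Caron's normalized weights for this case are $w_{j,u}=1[T=u]\,w_j/\lambda_u$.

**Proposition B.1** (Caron's Proposition B.1). *Under Assumptions 1–5 and this sampling scheme,*

$$
CDATT=\sum_{j=1}^4\sigma_j\,\mathbb E\Big[w_1(\mu_{j,t}-\mu_{j,g-1})+w_{j,t}(Y-\mu_{j,t})-w_{j,g-1}(Y-\mu_{j,g-1})\Big].
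$$

**Proof B.1.** Each $w_{j,u}$ is $1[T=u]D_j$ times a bounded function of $X$, so each residual term has mean zero. Since $\mu_{j,t}-\mu_{j,g-1}=\mu_j$, the remaining terms sum to $\mathbb E[\pi_1\sum_j\sigma_j\mu_j]/p$. This equals the $CDATT$ by (5) and (1). ∎
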